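# Online Hidden-Convex Optimization with Bandit Feedback and Noisy Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning with losses $h_t(q(x))$, where the functions $h_t$ are convex and chosen by an adversary, and $q$ is an unknown nonlinear map. After playing $x$, the learner sees its loss and one noisy measurement of the response $q(x)$. We give a polynomial-time algorithm with regret $\widetilde O(\sqrt T)$ over $T$ rounds for every smooth, well-conditioned $q$ with a convex image, with polynomial dependence on the dimension. The best previous bandit bound for hidden-convex losses is $O(T^{3/4})$. It does not use the responses, but it requires a geometric compatibility condition on $q$.

The proof is a reduction to a problem we call Distorted Convex Bandits (DCB), in which the adversary receives a new distortion budget for every distinct action played. We solve DCB with regret $\widetilde O(\sqrt T)$, although the total distortion may be much larger. Our algorithm runs exponential weights over phases that use few actions, and cancels the bias of its estimates by a form of increasing learning rate.

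## 1 Introduction

Many non-convex decision problems become convex after a change of variables. A seller's profit is rarely concave in the prices, but it is often concave in the demand they induce. The cost of a command sent to an actuator may be convex in the resulting displacement and not in the command. In both cases the loss has the form $h(q(x))$ with $h$ convex. The map $q$ from decisions to responses is usually unknown, so the decision maker cannot simply carry out the change of variables.

This paper concerns the adversarial version of the problem, *online hidden-convex optimization*. The map $q$ is fixed, while $h_t$ changes arbitrarily between rounds. With gradient feedback, Ghai et al. (2022) proved an $O(T^{2/3})$ regret bound for online gradient descent. They assumed a compatibility condition on the Jacobian of $q$, under which gradient descent imitates mirror descent on the responses. Barakat et al. (2026) improved the bound to $O(\sqrt T)$, and showed that without compatibility gradient descent can suffer linear regret. For bandit feedback they obtained $O(T^{3/4})$, again under compatibility. This leaves open whether the rate $\sqrt T$ is attainable with bandit feedback, and whether compatibility can be avoided.

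We show that both are possible when the learner can measure the response with noise, as a seller does by counting sales. Such measurements are standard in pricing and control, but they do not reduce the problem to ordinary convex bandits. Learning $q$ everywhere is a nonparametric task whose rate deteriorates with the dimension. What the learner can do cheaply is fix a *target* response and steer toward it, reaching an error of about $1/\sqrt j$ after $j$ attempts. The steering must be repeated for each new target, whereas efficient $\sqrt T$-regret algorithms for convex bandits draw a fresh random target in every round.

We abstract this situation as *Distorted Convex Bandits* (DCB). The model is inspired by the Distorted Linear Bandits of Cohen et al. (2021), and our solution is built on their main idea. They observed that distortion biases the loss estimates by an amount proportional to the local-norm distance between the learner and the comparator. They then showed that increasing the learning rate creates a negative regret term of the same shape, which cancels the bias.

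In their setting the distortions have a single global budget, which bounds the total price of the increases. In ours the budget is renewed with each action, so every increase has to be paid for separately. We therefore play in phases, each confined to polynomially many actions. A phase ends once its cumulative loss is visibly non-constant. We prove that by then the learner has beaten the outer exponential-weights distribution by a fixed margin. This margin covers the distortion in the phase and one increase of the learning rate, so the number of phases never enters the regret bound.

### 1.1 Summary of Contributions

- We give a polynomial-time algorithm for online hidden-convex optimization with bandit feedback and noisy responses. Its regret is $\widetilde O(\sqrt T)$ with high probability. It needs no compatibility condition, no parametric model of $q$, and no knowledge of the image of $q$.
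- We formulate DCB and solve it efficiently with regret $\widetilde O(d^{8.5}\sqrt{BT})$, where $d$ is the dimension and $B$ is the budget per action.
- We deduce a $\widetilde O(\sqrt T)$ bound for optimizing from revealed preferences with adversarially changing objectives.

Our results use the response measurements and assume an oblivious sequence of losses. We do not determine the optimal rate when no response is observed, and we have not optimized the polynomial factors.

Section 3 states the two problems and the reduction between them. Section 4 presents the algorithm for DCB. Proofs that are sketched or omitted there are given in full in the appendices.

### 1.2 Additional Related Work

For a fixed objective, Roth et al. (2016) combined an outer zeroth-order method over responses with an inner loop that induces a target response. Our reduction has the same two-loop structure. Miao and Wang (2021) obtained $\sqrt T$ regret for stationary network revenue management with nonparametric demand, and Fatkhullin et al. (2023) studied stochastic gradient methods under hidden convexity. For adversarial convex losses and noisy responses, Cassel et al. (2022) obtained $\sqrt T$ regret when $q$ is linear and each $h_t$ is fully revealed.

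When $q$ is the identity, the problem is adversarial bandit convex optimization. Bubeck et al. (2017) gave the first polynomial-time algorithm with $\mathrm{poly}(d)\sqrt T$ regret, and Bakhtiari et al. (2026) proved a bound of $\widetilde O(d^{3/2}\sqrt T)$. Increasing learning rates appear in the former paper, and in Agarwal et al. (2017) and Lee et al. (2020). Perturbed losses with a global budget were studied by Liu et al. (2024), Di and Gu (2026), and Cheng et al. (2026).

We borrow three further tools. Epochs over finite sets of actions were used by Agarwal et al. (2011) and, with exponentially large sets, by Hazan and Li (2016). Estimating a subgradient by finite differences at a randomly shifted point is due to Lee et al. (2018). Extending a loss by means of the gauge of its domain follows Mhammedi (2022) and Fokkema et al. (2024).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $e_i$ for the standard basis vectors, and $z_+=\max\{z,0\}$.

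**Log-concave densities.** Linear images of log-concave random vectors are log-concave. We use two one-dimensional estimates.

**Fact 1** (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). *A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr[|Z|>t]\le e^{1-t}$ for all $t\ge0$.*

A log-concave density $p$ on $\mathbb R^d$ is *rounded* if $V\sim p$ satisfies
$$\|\mathbb EV\|_1\le 2^{-20},\qquad I\preceq \mathrm{Cov}(V)\preceq 2I .$$
Every log-concave density becomes rounded after an affine change of coordinates. The Euclidean norm in those coordinates serves as our local norm. The next two lemmas are proved in Appendix B.

**Lemma 2.** *Let $p$ be rounded and $V\sim p$.*

1. *If $\|v\|\le 1/20$, then $\mathbb E\,(g\cdot(V-v))_+\ge\|g\|/16$ for all $g$. In particular, $v$ is interior to the support of $p$.*
2. *If $\Phi$ is a maximum of two affine functions with slopes of norm at most $\Gamma$, and $0<\eta\Gamma\le1/6$, then*
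$$\tfrac12\log\mathbb E e^{-2\eta\Phi(V)}\le-\eta\,\mathbb E\Phi(V)+200\eta^2\Gamma^2 .$$

**Exponential weights with a boost.** All our densities are positive and continuous on a convex body and vanish outside it. For $v$ in that body, let
$$D_p(v)=\log\frac{\max p}{p(v)} .$$
The quantity $D_p(v)/\eta$ plays the role of the Bregman potential in mirror descent. There, dividing the learning rate by $1-\alpha$ multiplies the potential by $1-\alpha$. We apply this contraction directly to the density:
$$p_+(v)\ \propto\ p(v)^{1-\alpha}\exp(-\eta\,\Phi(v)). \tag{1}$$
Since $\eta$ itself is unchanged, the boost can be repeated any number of times. If $\Phi$ is convex, then $p_+$ is again log-concave.

**Lemma 3.** *Under the conditions of Lemma 2(2), for $0\le\alpha\le1/4$ and all $v$ in the support of $p$,*
$$\mathbb E\Phi(V)-\Phi(v)\le\frac1\eta\log\frac{p_+(v)}{p(v)}-\frac\alpha\eta D_p(v)+\frac{2\alpha d}{\eta}+200\eta\Gamma^2 .$$

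The negative term is the one that will cancel the bias in Section 4.2.

## 3 Setup and Overview of Results

### 3.1 Hidden-Convex Bandits with Noisy Responses

The learner knows a parameter $\kappa\ge1$ and a compact convex set $\mathcal X\subset\mathbb R^n$ with $\kappa^{-1}\mathbb B\subseteq\mathcal X\subseteq\mathbb B$. An unknown differentiable map $q:\mathcal X\to\mathbb R^d$ satisfies the following.

- **(A1)** The image $\mathcal Y=q(\mathcal X)$ is convex, and $q(0)+\kappa^{-1}\mathbb B\subseteq\mathcal Y\subseteq q(0)+\mathbb B$.
- **(A2)** Both $q$ and its Jacobian are $\kappa$-Lipschitz.
- **(A3)** For all $x\in\mathcal X$ and $y\in\mathcal Y$, some $x'\in\mathcal X$ has $q(x')=y$ and $\|x'-x\|\le\kappa\|y-q(x)\|$.

After rescaling, these hold for any bi-Lipschitz map with Lipschitz Jacobian from one convex body onto another. They also allow overparameterized maps, with $n>d$.

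The adversary fixes convex $1$-Lipschitz functions $h_1,\dots,h_T:\mathcal Y\to[0,1]$ in advance. In round $t$ the learner plays $x_t\in\mathcal X$, and observes the loss $h_t(q(x_t))$ and the vector $q(x_t)+\xi_t$. Given the past and $x_t$, each coordinate of $\xi_t$ is centered and $\kappa$-sub-Gaussian. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T h_t(q(x_t))-\min_{x\in\mathcal X}\sum_{t=1}^T h_t(q(x)).$$

**Theorem 4.** *For every $\delta\in(0,1)$ there is an algorithm that, with probability at least $1-\delta$, has*
$$\mathrm{Reg}_T\le \mathrm{poly}\big(d,n,\kappa,\log(2T/\delta)\big)\sqrt T .$$
*Given a separation oracle for $\mathcal X$, it uses $\mathrm{poly}(d,n,\kappa,T,1/\delta)$ arithmetic operations and oracle calls.*

The exponent of $T$ is optimal, since $\Omega(\sqrt T)$ regret is unavoidable even for $q(x)=x$ with full information. Very little response information is needed. If $\mathcal Y\subseteq[-1,1]^d$, it suffices to see one bit $\beta\in\{\pm1\}$ with mean $q_i(x_t)$, for a uniformly random $i$. Indeed, $d\beta e_i$ is then a valid measurement once $\kappa\ge d$.

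### 3.2 Distorted Convex Bandits (DCB)

The learner is given a convex body $\mathcal S\subset\mathbb R^d$ and a budget $B\ge1$. The adversary fixes convex functions $\ell_1,\dots,\ell_T:\mathcal S\to[0,1]$ in advance. In round $t$:

1. The learner chooses $y_t\in\mathcal S$.
2. The adversary, knowing $y_t$ and the past, chooses $o_t\in[0,1]$.
3. The learner observes and suffers $o_t$.

The adversary must obey
$$\sum_{t:\,y_t=y}\big(o_t-\ell_t(y)\big)^2\le B\qquad\text{for every }y\in\mathcal S. \tag{2}$$
The regret is $\sum_t o_t-\min_{u\in\mathcal S}\sum_t\ell_t(u)$. Against a learner that never repeats an action, (2) imposes no restriction at all.

**Theorem 5.** *There is an efficient algorithm for DCB whose regret, with probability at least $1-\delta$, is*
$$O\big(d^{8.5}\log^{7.5}(2dT/\delta)\,\sqrt{BT}\big).$$

### 3.3 The Reduction

We run the DCB algorithm in the space of responses, and attach a separate controller to each target $y$ that it selects. A controller acts only in rounds in which its target is selected. Condition (2) then asks that each controller have bounded total squared error.

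The revealed-preference model of Roth et al. (2016) gives a short illustration. The learner posts $x\in\mathbb R^d$ and observes exactly the bundle
$$q(x)=\arg\max_{y\in\mathcal S}\{U(y)-x\cdot y\}.$$
Here $\mathcal S$ is known, and the unknown utility $U$ is $\kappa$-Lipschitz and $\mu$-strongly concave. The losses $h_t:\mathcal S\to[0,1]$ are as above, with bandit feedback. No smoothness is assumed.

**Corollary 6.** *In this model, regret $\widetilde O\big(d^{8.5}(1+\kappa/\mu)\sqrt T\big)$ is attainable efficiently with high probability.*

*Proof.* Each $y\in\mathcal S$ has a supergradient $x_y$ of $U$ with $\|x_y\|\le\kappa$. Strong concavity gives $(x-x_y)\cdot(q(x)-y)\le-\mu\|q(x)-y\|^2$ for all $x$. Let the controller of $y$ start at $0$ and update $x^+=x+\mu(q(x)-y)$. Then
$$\|x^+-x_y\|^2\le\|x-x_y\|^2-\mu^2\|q(x)-y\|^2 .$$
Summing shows that (2) holds for $\ell_t=h_t$, $o_t=h_t(q(x_t))$ and $B=1+\kappa^2/\mu^2$. Now apply Theorem 5. ∎

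Theorem 4 needs two more ingredients. First, the Jacobian of $q$ is unknown and the measurements are noisy. The controller therefore fits local affine models and follows the segment from a central response toward its target. It then refines its position at geometrically decreasing scales. Scale $\tau$ takes $\widetilde O(\tau^{-2})$ rounds, each with squared error $O(\tau^2)$, so $B$ is polylogarithmic in $T$.

Second, $\mathcal Y$ is unknown. We let $\mathcal S$ be a ball containing it and extend the losses convexly to $\mathcal S$. The extended loss at $y\notin\mathcal Y$ can be evaluated at the point where the segment toward $y$ leaves $\mathcal Y$, which is where the controller stops. Appendix A gives the algorithm and Appendix B.5 its analysis.

## 4 An Algorithm for Distorted Convex Bandits

The algorithm maintains a log-concave density $p$ on $\mathcal S$ and updates it once per phase. Within a phase we identify points of $\mathcal S$ with their coordinates in a system in which $p$ is rounded. We write $F$ for the sum of the functions $\ell_t$ over the phase, and $C$ for the sum of the suffered losses $o_t$.

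### 4.1 Playing a Phase with Few Actions

Let $K=O(\log(2dT/\delta))$ be the least positive integer with $2^K\ge240d^2K^2T^2/\delta$, and set
$$R=2^{-11},\qquad R_k=R\,(1+k/K),\qquad b=\frac{R}{64dK},\qquad r=\frac{2^{-49}}{d^3K^2}.$$
The *stencil* of a point $v$ consists of $v$ and the $2d$ points $v\pm re_i$. A phase uses the following *design*, in which every point has a level.

- The origin has level $0$.
- For $0\le k\le K$, the $2d$ *vertices* $\pm R_ke_i$ have level $k$.
- Each vertex $w$ has $K$ independent *anchors* $a$, uniform in $w+[-b,b]^d$. Their stencils have the level of $w$.
- Each anchor $a$ has a *mirror* $a'=-a/4$, whose stencil has level $0$.

There are $N\le30d^2K^2$ points. All have norm at most $3R$, so they lie in $\mathcal S$ by Lemma 2(1).

The vertices detect that $F$ has grown, the anchors measure its slope, and the mirrors let the learner profit from that slope. The levels ensure that when growth is detected at a vertex, $F$ is still controlled slightly farther out. The remaining parameters are
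$$W=2^{10}N,\qquad \sigma=3W\sqrt{BTK},\qquad \epsilon=18\sqrt d\,\sigma/r,\qquad G=2^{13}d\epsilon,$$
$$\Lambda=16GK/R,\qquad \Gamma=3\sqrt d\,\Lambda .$$
For a function $f$, define vectors of first and second differences by
$$\nabla_r f(v)_i=\frac{f(v+re_i)-f(v-re_i)}{2r},\qquad \Delta f(v)_i=\frac{f(v+re_i)-2f(v)+f(v-re_i)}{r}.$$

> **Algorithm 1: One Phase**
>
> 1. Draw the design, and set $\hat F(v)=0$ for each of its points.
> 2. In each round $t$:
>    - Let $\pi_t$ be the distribution on mirrors with $\pi_t(a')\propto\exp\big(-\sqrt{K/T}\,\hat F(a')/W\big)$.
>    - Choose one action. Each design point $v$ of level $k$ is *probed* with probability $2^{-k}/W$. With the remaining probability, play a mirror drawn from $\pi_t$.
>    - If a point $v$ of level $k$ was probed, add $2^kWo_t$ to $\hat F(v)$.
>    - If some vertex $w$ of level $k$ has $\hat F(w)-\hat F(0)\ge2^kG$, say that $w$ *fires* and go to step 3.
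> 3. Select the anchor $a$ of $w$ that minimizes $2^{-k}\|\Delta\hat F(a)\|+\|\Delta\hat F(a')\|$.
> 4. For $c\in\{a,a'\}$, let $\hat L_c(v)=\hat F(c)+\nabla_r\hat F(c)\cdot(v-c)$.
> 5. Return $\hat\Phi=\hat L_{a'}+2^{-k}(\hat L_a-\hat L_{a'})_+$.

For the analysis, fix subgradients $g\in\partial F(a)$ and $g'\in\partial F(a')$. Let $L_a$ and $L_{a'}$ be the corresponding tangents of $F$, and put
$$\Phi=L_{a'}+2^{-k}(L_a-L_{a'})_+=\max\big\{L_{a'},\ (1-2^{-k})L_{a'}+2^{-k}L_a\big\}\le F. \tag{3}$$

Call $F$ *tame* if $F(\pm R_ke_i)-F(0)\le2^{k+1}G$ for all $i$ and all $0\le k\le K+1$. Convexity and the inequality $F(v)+F(-v)\ge2F(0)$ then give
$$|F(v)-F(0)|\le2^{k+1}G\qquad\text{whenever }\|v\|_1\le R_k. \tag{4}$$
Compare $F(v)$ with $F(v\pm\frac R{2K}e_i)$, or with $F(v\pm\frac R4e_i)$. This shows that every $g_v\in\partial F(v)$ satisfies
$$\|g_v\|_\infty\le\begin{cases}2^k\Lambda&\text{if }\|v\|_1\le R_k+\frac R{2K}\text{ and }k\le K,\\ 16G/R&\text{if }\|v\|_1\le\frac34R.\end{cases} \tag{5}$$
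The first case covers the stencils of all possible anchors of level $k$. The second covers those of all mirrors, because anchors satisfy $\|a\|_1\le\frac52R$.

The following lemma, proved in Appendix B.3, summarizes what a phase achieves.

**Lemma 7.** *With probability at least $1-\delta/2$, the following hold in every phase, including one cut short at round $T$.*

1. *$F$ is tame.*
2. *$C\le F(a')+G/64$ for every mirror $a'$.*
3. *If a vertex of level $k$ fires, the selected anchor satisfies $F(a)-F(0)\ge2^{k-1}G$. Moreover, $\hat\Phi$ is a maximum of two affine functions with slopes of norm at most $\Gamma$, and*
$$|\hat\Phi(v)-\Phi(v)|\le2\epsilon\,(1+\|v\|)\qquad\text{for all }v .$$

We next show that a completed phase earns a margin over $p$. If $F$ is close to linear, the mirror lies downhill from the mean of $p$. Otherwise the two tangents differ, and the kink between them raises the average of $\Phi$.

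**Lemma 8.** *Let $F$ be tame, and let $a$ be an anchor of level $k$ with $F(a)-F(0)\ge2^{k-1}G$. Then $\mathbb E_{V\sim p}\Phi(V)\ge F(a')+G/32$.*

*Proof.* Put $\theta=g'\cdot a$. By (5), $|\theta|\le40G$ and $|g'\cdot\mathbb EV|\le G/32$. Since $a'=-a/4$,
$$\mathbb E\Phi(V)-F(a')\ge-\frac G{32}+\frac\theta4+2^{-k}\,\mathbb E\,\big(L_a(V)-L_{a'}(V)\big)_+ .$$
If $\theta\ge G/4$, we are done.

Suppose $\theta<G/4$. We have $L_a(a)=F(a)\ge L_{a'}(a)$, and hence $L_a(v)-L_{a'}(v)\ge(g-g')\cdot(v-a)$. Convexity also gives $g\cdot a\ge F(a)-F(0)\ge2^{k-1}G$. By Lemma 2(1), the last term above is therefore at least
$$\frac{2^{-k}\|g-g'\|}{16}\ge\frac{2^{-k}(g\cdot a-\theta)}{16\|a\|}\ge\frac{G/4}{40R}>12G .$$
As $\theta/4\ge-10G$, the claim follows. ∎

### 4.2 Cancelling the Bias via Increasing Learning Rates

The error in Lemma 7(3) is small at typical points of $p$. At the comparator it can be very large, because $p$ may have concentrated far from it. Subtracting $2\epsilon\|v\|$ from $\hat\Phi$ would remove this effect, but would destroy the log-concavity that the design relies on. We use the boosted update instead.

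> **Algorithm 2: DCB via Increasing Learning Rates**
>
> 1. Set $\eta=2^{-15}G/\Gamma^2$ and $\alpha=8\eta\epsilon$. Let $p_1$ be uniform on $\mathcal S$.
> 2. For $j=1,2,\dots$, until $T$ rounds have been played:
>    - Compute coordinates in which $p_j$ is rounded.
>    - Run Algorithm 1 in these coordinates to obtain $\hat\Phi_j$.
>    - Set $p_{j+1}\propto p_j^{1-\alpha}\exp(-\eta\hat\Phi_j)$ on $\mathcal S$.

Note that $\eta G\le\eta\Gamma\le2^{-15}$ and $\alpha\le1/4$. Appendix C implements the rounding step efficiently, with total failure probability $\delta/2$. Theorem 5 is thus a consequence of the following bound.

**Theorem 9.** *On the event of Lemma 7, the regret of Algorithm 2 is at most*
$$1+\frac{1+d\log T}{\eta}=O\big(d^{8.5}K^{7.5}\sqrt{BT}\big).$$

The full proof is in Appendix B.4, and we outline it here.

*Proof (sketch).* In a completed phase, Lemmas 7 and 8 give $C\le\mathbb E\Phi(V)-G/64$. We apply Lemma 3 to $\hat\Phi$. Replacing $\hat\Phi(v)$ by $F(v)$ costs at most $2\epsilon(1+\|v\|)$, which by Lemma 10 below is at most $8\epsilon D_p(v)+O(\epsilon d)$. Our choice of $\alpha$ makes the negative term of Lemma 3 equal to $-8\epsilon D_p(v)$, so the part that depends on the comparator cancels. The remaining errors fit within the margin $G/64$, leaving
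$$C-F(v)\le\frac1\eta\log\frac{p_+(v)}{p(v)}. \tag{6}$$
This inequality telescopes with no additive cost per phase. ∎

Cohen et al. (2021) use the fact that the Bregman divergence of a barrier dominates the local norm. The next lemma is its counterpart for log-concave densities.

**Lemma 10.** *If $p$ is rounded, then $1+\|v\|\le4D_p(v)+17d$ on its support.*

*Proof.* Let $\bar v=\mathbb EV$ and $z=\|v-\bar v\|$. It suffices to show that $D_p(v)\ge z/4-3d$. This is clear for $z<12$, so assume $z\ge12$.

Put $\lambda=6/z\le1/2$ and $e=(v-\bar v)/z$. Consider the half-spaces
$$A=\{w:e\cdot(w-\bar v)\ge-3\},\qquad A'=\{w:e\cdot(w-\bar v)\ge3\}.$$
By Cantelli's inequality, $p(A)\ge9/11$ and $p(A')\le2/11$. The map $w\mapsto(1-\lambda)w+\lambda v$ sends $A$ into $A'$, and log-concavity gives
$$p((1-\lambda)w+\lambda v)\ge p(w)^{1-\lambda}p(v)^\lambda\ge p(w)\,e^{-\lambda D_p(v)} .$$
Integrating over $A$ yields $2/11\ge(1-\lambda)^de^{-\lambda D_p(v)}\cdot9/11$. Hence $\lambda D_p(v)\ge\log(9/2)-2d\lambda\ge3/2-2d\lambda$, that is, $D_p(v)\ge z/4-2d$. ∎

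## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- A. Cassel, A. Cohen, T. Koren. Rate-optimal online convex optimization in adaptive linear control. NeurIPS, 2022.
- Z. Cheng, K. Hatano, E. Takimoto. Adversarial bandit optimization with globally bounded perturbations to convex losses. arXiv:2606.19891, 2026.
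- A. Cohen, H. Kaplan, T. Koren, Y. Mansour. Online Markov decision processes with aggregate bandit feedback. arXiv:2102.00490, 2021.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. Preprint, 2023.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. Preprint, 2016.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
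- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. COLT, 2022.
- S. Miao, Y. Wang. Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Preprint, 2021.
- A. Roth, J. Ullman, Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. STOC, 2016.

## A Reduction Algorithm

Let $J=\lceil800\sqrt n\,\kappa^4\rceil$ and $\iota=\log(4dT/\delta)$. Define scales and batch sizes by
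$$\tau_j=\frac{2^{-(j-J)_+}}{J},\qquad m_j=\Big\lceil\frac{2d\kappa^2J^2\iota}{\tau_j^2}\Big\rceil ,$$
and set
$$B=3(n+1)d\kappa^2J^2\iota\,\big(J^3+25\kappa^2\log_2(2T)\big).$$

> **Algorithm 3: Reduction to DCB**
>
> 1. Play $0$ for $m_1$ rounds. Translate the response space so that the average measurement is the origin.
> 2. Run Algorithm 2 for the remaining rounds, with $\mathcal S=2\mathbb B$, budget $B$ and confidence $\delta/2$.
> 3. When it selects $y_t$, resume the controller of $y_t$ for one play $x_t$, creating that controller if necessary. With $s$ the controller's current scalar, report
> $$o_t=\frac{2+h_t(q(x_t))}{12\kappa\max\{s,1/(4\kappa)\}} .$$
>
> **Controller of $y$.** Start from $(x,s)=(0,0)$. In stage $j=1,2,\dots$, put $\tau=\tau_j$ and $\omega=\tau/(20\kappa)$, and do the following.
>
> 1. Let $c_0=(1-\tau)x$ and $c_i=c_0+(\tau/\kappa)e_i$ for $1\le i\le n$. Play each $c_i$ for a batch of $m_j$ rounds, and let $z_i$ be its average measurement.
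> 2. Form the affine model $\hat q(x')=z_0+(\kappa/\tau)\sum_{i=1}^n(x'-c_0)_i(z_i-z_0)$.
> 3. For each multiple $s'\in[0,1]$ of $1/\lceil8/\omega\rceil$, minimize $\|\hat q(x')-s'y\|$ over $x'\in\mathcal T=\mathcal X\cap(x+3\kappa\tau\mathbb B)$ to accuracy $\omega/4$.
> 4. Among the pairs $(x',s')$ found with residual at most $\omega$, take the one with the largest $s'$ as the new $(x,s)$. If there is none, keep $(x,s)$.

Each $c_i$ is a convex combination of $x$ and a point of $\kappa^{-1}\mathbb B$, so it belongs to $\mathcal X$.

## B Deferred Proofs

### B.1 Proof of Lemma 2

The variable $Z$ of Fact 1 has $\Pr[|Z|>t]\ge1-2t$. Hence $\mathbb E|Z|\ge1/4$ and $\mathbb EZ_+\ge1/8$. Since $g\cdot V$ has variance at least $\|g\|^2$,
$$\mathbb E\,(g\cdot(V-v))_+\ge\|g\|/8-\|g\|\,\|v-\mathbb EV\|\ge\|g\|/16 .$$
Thus no half-space with $v$ on its boundary contains the support. The support is convex, so $v$ is interior to it.

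For the second part, let $X=\Phi(V)-\Phi(\mathbb EV)$ and $Y=|X|/(\sqrt2\,\Gamma)$. If $g_1,g_2$ are the two slopes, then $|X|\le\max_i|g_i\cdot(V-\mathbb EV)|$. Fact 1 gives $\Pr[Y>t]\le2e^{1-t}$, so
$$\mathbb E\big[Y^2e^{Y/2}\big]\le2e\int_0^\infty(2t+t^2/2)\,e^{-t/2}\,dt=32e .$$
Using $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and $2\sqrt2\,\eta\Gamma\le1/2$, we obtain
$$\mathbb Ee^{-2\eta X}\le1-2\eta\,\mathbb EX+128e\,\eta^2\Gamma^2 .$$
The claim follows from $\log(1+x)\le x$ and $64e\le200$. ∎

### B.2 Proof of Lemma 3

Let $v_0$ maximize $p$ and let $\beta=2\alpha$. Log-concavity gives $p((1-\beta)v+\beta v_0)\ge p(v)e^{\beta D_p(v)}$. Integrating over $v$ yields
$$\mathbb Ee^{2\alpha D_p(V)}\le(1-2\alpha)^{-d}\le e^{4\alpha d}.$$
By the Cauchy–Schwarz inequality and Lemma 2(2),
$$\log\mathbb Ee^{\alpha D_p(V)-\eta\Phi(V)}\le2\alpha d-\eta\,\mathbb E\Phi(V)+200\eta^2\Gamma^2 .$$
Finally, (1) can be written as
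$$\log\frac{p_+(v)}{p(v)}=\alpha D_p(v)-\eta\Phi(v)-\log\mathbb Ee^{\alpha D_p(V)-\eta\Phi(V)} .$$
Combine the last two displays and divide by $\eta$. ∎

### B.3 Proof of Lemma 7

Fix a phase and condition on everything before its anchors are drawn. Sums over $t$ range over the rounds of this phase.

**Concentration.** For a design point $v$ of level $k$, let $I_t(v)$ indicate that $v$ is probed in round $t$. Define
$$\hat\ell_t(v)=2^kW\,I_t(v)\,o_t,\qquad \bar\ell_t(v)=2^kW\,I_t(v)\,\ell_t(v).$$
Given the past, $\bar\ell_t(v)$ has mean $\ell_t(v)$ and lies in $[0,2^kW]$. Write $\mathbb E_t$ for expectation over the action of round $t$, and $\langle\pi_t,f\rangle=\sum_{a'}\pi_t(a')f(a')$. By the maximal form of Azuma's inequality, the following hold at the end of the phase, except with probability $(2N+2)e^{-K}$:
$$\Big|\sum_t\bar\ell_t(v)-F(v)\Big|\le2^kW\sqrt{2TK}\quad\text{for all design points }v, \tag{7}$$
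$$\sum_t\langle\pi_t,\ell_t-\bar\ell_t\rangle\le\sigma,\qquad\sum_t\big(\ell_t(y_t)-\mathbb E_t\ell_t(y_t)\big)\le\sigma. \tag{8}$$
By (2) and Cauchy–Schwarz, $\sum_t|\hat\ell_t(v)-\bar\ell_t(v)|\le2^kW\sqrt{BT}$. Together with (7), this gives
$$|\hat F(v)-F(v)|\le2^k\sigma. \tag{9}$$
The phase uses at most $N$ actions, so (2) also gives
$$\sum_t|o_t-\ell_t(y_t)|\le\sqrt{NBT}. \tag{10}$$

**Good anchors.** Let $\varphi$ be $L$-Lipschitz on $[-b-r,b+r]$, and put $\psi(s)=(\varphi(s+r)-\varphi(s))/r$. Then
$$\frac1{2b}\int_{-b}^b\big(\psi(s)-\psi(s-r)\big)\,ds=\frac1{2b}\Big(\int_{b-r}^b\psi-\int_{-b-r}^{-b}\psi\Big)\le\frac{Lr}b. \tag{11}$$

Fix a possible last round of the phase. The corresponding function $F$ does not depend on the anchors, since the losses are oblivious. Suppose it is tame. Define the *score* of an anchor $a$ of level $k$ to be $2^{-k}\|\Delta F(a)\|+\|\Delta F(a')\|$.

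The coordinates of $\Delta F$ are nonnegative by convexity. Apply (11) to each coordinate with the others fixed, using the slope bounds (5). For the mirror, replace $b$ by $b/4$. The expected score is then at most
$$\frac{d\Lambda r}b+\frac{4d\Lambda r}b=\frac{5\epsilon}{16}.$$
By Markov's inequality, each anchor has score at most $\epsilon$ with probability at least $1/2$. Take a union bound over vertices and possible last rounds. Except with probability $TN2^{-K}$, whenever $F$ is tame every vertex has an anchor of score at most $\epsilon$.

There are at most $T$ phases, so the total failure probability is at most $4T^2N2^{-K}\le\delta/2$. Assume from now on that none of these events fails.

**Part 1.** No vertex fired before the last round, and that round adds at most $2^kW\le2^k\sigma$ to an estimate of level $k$. By (9), every vertex $w$ of level $k\le K$ satisfies
$$F(w)-F(0)\le2^k(G+3\sigma)\le2^{k+1}G.$$
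For $k=K+1$ the required bound follows from $0\le F\le T\le2^K$.

**Part 2.** The distributions $\pi_t$ run Hedge with rate $\nu=\sqrt{K/T}/W$ on losses in $[0,W]$. Since $\log N\le K$, the standard bound gives, for every mirror,
$$\sum_t\langle\pi_t,\hat\ell_t\rangle\le\hat F(a')+\frac{\log N}\nu+\frac{\nu W^2T}2\le\hat F(a')+\sigma .$$
By (10), $\sum_t\langle\pi_t,\bar\ell_t-\hat\ell_t\rangle\le W\sqrt{NBT}\le\sqrt N\sigma$. With (8) and (9), we get
$$\sum_t\langle\pi_t,\ell_t\rangle\le F(a')+(3+\sqrt N)\sigma .$$
By (4), each design point $v$ of level $k$ has $F(v)-F(a')\le2^{k+2}G+2G\le6\cdot2^kG$. It is probed with probability $2^{-k}/W$ in every round, so
$$\sum_t\mathbb E_t\ell_t(y_t)\le F(a')+6GN/W+(3+\sqrt N)\sigma .$$
By (8) and (10), $C$ exceeds the left-hand side by at most $2\sigma$. Both $6GN/W$ and $(5+\sqrt N)\sigma\le33dK\sigma$ are at most $G/128$, which proves the claim.

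**Part 3.** Let the vertex $w$ of level $k$ fire. By (9), $F(w)-F(0)\ge2^k(G-2\sigma)\ge\frac34\,2^kG$. By (5), $|F(a)-F(w)|\le2^k\Lambda db=\frac14\,2^kG$. Hence $F(a)-F(0)\ge2^{k-1}G$.

By (9), the quantity minimized in step 3 is within $8\sqrt d\,\sigma/r$ of the score. The selected anchor thus has score at most $\epsilon+16\sqrt d\,\sigma/r$.

Each coordinate of a subgradient lies between the backward and forward difference quotients. So $\|g-\nabla_rF(a)\|\le\frac12\|\Delta F(a)\|$, and likewise at $a'$. Using (9) again,
$$\|g-\nabla_r\hat F(a)\|\le2^k\Big(\frac\epsilon2+\frac{9\sqrt d\,\sigma}r\Big)=2^k\epsilon,\qquad\|g'-\nabla_r\hat F(a')\|\le\epsilon .$$
Since $\sigma\le\epsilon/2$ and $\|a'\|\le\|a\|\le1/2$, it follows that
$$|\hat L_a(v)-L_a(v)|\le2^k\epsilon(1+\|v\|),\qquad|\hat L_{a'}(v)-L_{a'}(v)|\le\epsilon(1+\|v\|).$$
Write $\hat\Phi$ as a maximum, as in (3). Comparing the two pieces gives $|\hat\Phi(v)-\Phi(v)|\le2\epsilon(1+\|v\|)$. By (5), their slopes have norm at most $2\sqrt d\,\Lambda+2\epsilon\le\Gamma$. ∎

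### B.4 Proof of Theorem 9

Consider a phase other than the last, with density $p$, and let $V\sim p$. We have $\mathbb E\|V\|\le1+\sqrt{2d}$. Lemmas 7 and 8 therefore give
$$C\le\mathbb E\Phi(V)-G/64\le\mathbb E\hat\Phi(V)+7\epsilon d-G/64 .$$
For any $v\in\mathcal S$, Lemma 7(3), inequality (3) and Lemma 10 give
$$\hat\Phi(v)\le F(v)+8\epsilon D_p(v)+34\epsilon d .$$
Combine these with Lemma 3, applied to $\hat\Phi$ with $\alpha/\eta=8\epsilon$. The terms in $D_p(v)$ cancel, and we obtain
$$C-F(v)\le\frac1\eta\log\frac{p_+(v)}{p(v)}+57\epsilon d+200\eta\Gamma^2-\frac G{64}.$$
Both $57\epsilon d$ and $200\eta\Gamma^2$ are at most $G/128$, which proves (6).

Ratios of densities do not depend on the coordinate system. So (6) telescopes: if $C_i,F_i$ denote the totals of phase $i$, then for every phase $j$,
$$p_j(u)\ge p_1(u)\exp\Big(\eta\sum_{i<j}\big(C_i-F_i(u)\big)\Big)\qquad\text{for all }u\in\mathcal S. \tag{12}$$

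Now let $j$ be the last phase, and work in its coordinates. By Lemma 7(2) and (4), $C_j\le F_j(0)+3G$. Take $g_0\in\partial F_j(0)$, which has $\|g_0\|\le\Gamma$ by (5). Then $C_j-F_j(v)\le3G-g_0\cdot v$. Jensen's inequality and Lemma 2(2) give
$$\log\mathbb E_{V\sim p_j}e^{\eta(C_j-F_j(V))}\le3\eta G+\eta\Gamma+200\eta^2\Gamma^2\le1 .$$
Write $\mathrm{Reg}(u)=\sum_{t\le T}(o_t-\ell_t(u))$. The last display and (12) imply
$$\mathbb E_{u\sim p_1}e^{\eta\,\mathrm{Reg}(u)}\le e .$$

Fix $u^\star\in\mathcal S$. The set $(1-1/T)u^\star+\mathcal S/T$ has $p_1$-mass $T^{-d}$, and by convexity $\mathrm{Reg}(u)\ge\mathrm{Reg}(u^\star)-1$ on it. Therefore $\eta(\mathrm{Reg}(u^\star)-1)\le1+d\log T$. The stated order follows from $G=O(d^{6.5}K^{4.5}\sqrt{BT})$ and $1/\eta=O(dK^2G)$. ∎

### B.5 Proof of Theorem 4

We may assume $m_1<T$, as otherwise $\mathrm{Reg}_T\le T\le\sqrt{m_1T}$ already gives the bound.

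The batch to which a round belongs is determined before its noise is drawn. By the sub-Gaussian martingale bound, the average noise of a completed batch of size $m_j$ has norm at most $\tau_j/J$, except with probability $2de^{-\iota}=\delta/(2T)$. At most $T$ batches are started. Hence the event $\mathcal E$ that all completed batches are this accurate has probability at least $1-\delta/2$.

If the initial batch is accurate, then after the translation $\|q(0)\|\le\tau_1\le1/(2\kappa)$. By (A1),
$$(2\kappa)^{-1}\mathbb B\subseteq\mathcal Y\subseteq2\mathbb B=\mathcal S. \tag{13}$$
For $y\in\mathcal S$, define
$$s(y)=\max\{s\in[0,1]:sy\in\mathcal Y\}\ge\frac1{4\kappa},\qquad\ell_t(y)=\frac{2+h_t(s(y)\,y)}{12\kappa\,s(y)}\in[0,1].$$
These functions are fixed before Algorithm 2 starts.

**Lemma 11.** *Each $\ell_t$ is convex on $\mathcal S$.*

*Proof.* The perspective function $P(y,\lambda)=\lambda(2+h_t(y/\lambda))$ is jointly convex on the convex set $\{(y,\lambda):y\in\mathcal S,\ \lambda\ge1,\ y/\lambda\in\mathcal Y\}$. For $\lambda'\ge\lambda$, nonnegativity and Lipschitz continuity of $h_t$ give
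$$P(y,\lambda')-P(y,\lambda)\ge(\lambda'-\lambda)\big(2-\|y\|/\lambda'\big)\ge0 .$$
Thus $12\kappa\,\ell_t(y)=\min_\lambda P(y,\lambda)$, and partial minimization preserves convexity. ∎

**Lemma 12.** *On $\mathcal E$, the values $o_t$ reported by Algorithm 3 satisfy (2).*

*Proof.* Fix a target $y$.

*Accuracy of the model.* Consider a completed stage with scale $\tau\le1/J$. By (A2), the vector $(\kappa/\tau)(z_i-z_0)$ is within $2\kappa/J+\tau/2$ of the $i$-th partial derivative of $q$ at $c_0$. Every $x'\in\mathcal T$ has $\|x'-c_0\|\le4\kappa\tau$, so
$$\|\hat q(x')-q(x')\|\le\frac\tau J+4\sqrt n\,\kappa\tau\Big(\frac{2\kappa}J+\frac\tau2\Big)+8\kappa^3\tau^2\le\frac{19\sqrt n\,\kappa^3\tau}J\le\frac\omega2. \tag{14}$$

*An invariant.* Write $\bar s=\min\{s,s(y)\}$. We claim that at the start of stage $j$,
$$\|q(x)-\bar sy\|\le\tau_j,\qquad s\le s(y)+\tau_j,\qquad\bar s\ge\min\Big\{s(y),\sum_{i<j}\tau_i\Big\}. \tag{15}$$
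This holds for $j=1$. Assume it for stage $j$, and put $s^+=\min\{s(y),\bar s+\tau\}$.

The point $s^+y$ belongs to $\mathcal Y$ and is within $3\tau$ of $q(x)$. By (A3) it has a preimage in $\mathcal T$. Some grid value lies in $[s^+,s^++\omega/8]$, and by (14) its minimum residual is at most $3\omega/4$. So the stage selects a pair $(x',s')$ with
$$s'\ge s^+,\qquad\|q(x')-s'y\|\le2\omega .$$
By (13), $s'y\in\mathcal Y+2\omega\mathbb B\subseteq(1+4\kappa\omega)\mathcal Y$. It follows that $s'\le s(y)+4\kappa\omega=s(y)+\tau/5$, and hence
$$\big\|q(x')-\min\{s',s(y)\}\,y\big\|\le2\omega+8\kappa\omega\le\tau/2 .$$
As $\tau_j/2\le\tau_{j+1}$, this proves (15) for stage $j+1$.

*The budget.* For $j>J$, (15) gives $\bar s=s(y)$ and $|s-s(y)|\le\tau_j$. Each point played in the stage is within $2\tau_j$ of $x$, so its response is within $3\kappa\tau_j$ of $s(y)y$. Both $s(y)$ and $\max\{s,1/(4\kappa)\}$ are at least $1/(4\kappa)$, and they differ by at most $\tau_j$. Therefore
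$$|o_t-\ell_t(y)|\le\frac{3\kappa\tau_j}3+\frac3{12\kappa}\cdot16\kappa^2\tau_j=5\kappa\tau_j .$$

Stage $j$ lasts at most $A/\tau_j^2$ rounds, where $A=3(n+1)d\kappa^2J^2\iota$. The first $J$ stages thus contribute at most $AJ^3$ to (2), and each later stage at most $25\kappa^2A$. Stage $J+i$ needs at least $4^i$ rounds to complete, so at most $\log_2(2T)$ later stages are started. The total is at most $B$. ∎

We can now finish the proof. Condition on an accurate initial batch. Consider the DCB adversary that reports $o_t$ as in Algorithm 3 until doing so would violate (2), and reports $\ell_t(y_t)$ from then on. It always obeys (2), so Theorem 5 applies to it. On $\mathcal E$ it coincides with Algorithm 3.

Since $s\le1$, we have $2+h_t(q(x_t))\le12\kappa\,o_t$. For $u\in\mathcal Y$, we have $2+h_t(u)=12\kappa\,\ell_t(u)$. The regret after the initial batch is thus at most $12\kappa$ times the DCB regret. The initial batch costs at most $\min\{m_1,T\}\le\sqrt{BT}$. With probability at least $1-\delta$, therefore,
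$$\mathrm{Reg}_T=\widetilde O\big(\kappa\,d^{8.5}\sqrt{BT}\big)=\widetilde O\big(d^9n^{7/4}\kappa^{12}\sqrt T\big).$$
The running time is treated in Appendix C. ∎

## C Efficient Implementation

We count operations on real numbers, and assume that $\mathcal S$ is given by a membership oracle together with inscribed and circumscribed balls. In Theorem 4 it is itself a ball. Two steps need comment.

**Rounding.** Up to a constant, $-\log p_j$ is a weighted sum of fewer than $T$ maxima of two affine functions, so it can be evaluated efficiently.

On the event of Lemma 7, (12) gives $\min p_j\ge e^{-\eta T}p_1$. By log-concavity, $p_j\ge\sqrt{\max p_j\cdot\min p_j}$ on the half-size copy of $\mathcal S$ about a maximizer of $p_j$. Integrating over this copy gives $\max p_j\cdot\min p_j\le4^dp_1^2$. Since $\eta\le1$,
$$\log(\max p_j/\min p_j)\le2d+2T .$$

Consider a log-concave density on such a body, given by an evaluation oracle, whose logarithm has range at most $M$. It can be sampled to total variation error $\zeta$ in time polynomial in $d$, $M$, $1/\zeta$ and the logarithm of the ratio of the two radii (Lovász and Vempala, 2006, 2007).

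Let $m$ and $\Sigma$ be the mean and covariance of $p_j$. Fact 1 bounds the fourth moments of its normalized marginals. So by Chebyshev's inequality, $\mathrm{poly}(d,T,1/\delta)$ samples give estimates with
$$\|\Sigma^{-1/2}(\hat m-m)\|\le2^{-21}/\sqrt d,\qquad0.8\,\Sigma\preceq\hat\Sigma\preceq1.2\,\Sigma ,$$
except with probability $\delta/(2T)$. In the coordinates $v=\sqrt{1.5}\,\hat\Sigma^{-1/2}(y-\hat m)$, the density $p_j$ is then rounded.

A union bound over phases gives total failure probability $\delta/2$. If the sampler exceeds its time bound, or a design point falls outside $\mathcal S$, the algorithm may play arbitrarily from then on. This happens only on failure events that have already been counted.

**Controllers.** Step 3 of a controller is reached only after a stage of at least $\tau^{-2}$ rounds, so $1/\omega\le20\kappa\sqrt T$. The step minimizes polynomially many explicit convex functions over $\mathcal T$, which contains the ball $c_0+(\tau/\kappa)\mathbb B$. The ellipsoid method solves each of these problems to accuracy $\omega/4$ in polynomial time. At most $T$ stages are completed over all controllers.
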